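\documentclass[11pt]{amsart}
\usepackage{a4wide}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{as}{Assumption}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\La}{\Lambda}
\newcommand{\Mp}{\textup{(M$_+$)}}
\newcommand{\Mm}{\textup{(M$_-$)}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Discounted reward games]{Minimal solutions to discounted reward games with unbounded discount rate and feedback strategies with one bit of memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study an infinite horizon zero-sum game in which two players with compact action sets control the drift of a Brownian motion, the running reward and the discount rate. The reward and the discount rate may be unbounded and may change sign. Besides standard local and non-explosion conditions, we assume that each pair of strategies has a finite expected discounted loss and a finite expected discounted occupation time of a ball. We prove that the game has a value. Unless it is identically infinite, the value is the only solution of the Isaacs equation whose positive and negative parts are minimal, and both players have nearly optimal feedback strategies with one bit of memory. The solution is classical for H\"older coefficients. No memory is needed if the maximizer plays alone, or if the state is scalar and the rewards are absolutely integrable. A planar game with bounded smooth coefficients shows that in general the bit cannot be dropped. A robust consumption-investment problem is treated as an application.
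\end{abstract}

\maketitle

\section{Introduction}

We study an infinite horizon zero-sum game in which the players control the drift of a Brownian motion in $\R^N$, the running reward $f$ and the discount rate $h$. The action sets are compact, while $f$ and $h$ may be unbounded and of either sign. Zawisza \cite{Z} proved that the value of the corresponding control problem is a smooth solution of the HJB equation. His main hypothesis is that the expected discounted rewards have a majorant which is integrable in time and common to all controls. He also indicated an extension to games, and raised the question whether the maximizer in the equation is an optimal control. Without the common majorant the usual tools fail. The finite horizon values need not converge to the value, the equation may have many bounded solutions, and the maximizer need not be optimal (Remarks \ref{ex1} and \ref{ex2}). One therefore has to decide which solution is the value, and how to play once it is known.

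We answer both questions for locally bounded, non-explosive data. Our integrability assumption is that, for each pair of strategies separately, the discounted loss and the discounted time spent in one ball have finite expectations. Then the game has a value, which is either identically $+\infty$ or finite everywhere. In the finite case the results are as follows.
\begin{itemize}
\item The Isaacs equation has exactly one solution $v$ which is the least nonnegative supersolution on $\{v>0\}$ and the greatest nonpositive subsolution on $\{v<0\}$. This solution is the value (Theorem \ref{main}). No growth or transversality condition is imposed on it.
\item Each player has a strategy which is nearly optimal from all initial states at once, relative to a natural weight, and which consists of two stationary feedbacks joined by a relay (Theorem \ref{main}).
\item One stationary feedback is enough if the maximizer plays alone (Theorem \ref{single}). For bounded sets of initial states it is also enough if $N=1$ and the rewards are absolutely integrable (Theorem \ref{line}).
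\item For $N=2$ there is a game with bounded smooth coefficients, satisfying the Isaacs condition, in which every stationary feedback of the maximizer loses a fixed amount at one fixed initial state (Theorem \ref{plane}).
\end{itemize}
The proofs do not use finite horizon problems. We first show that a solution with minimal positive part can be secured by the maximizer with a relay. We then take a minimal element among the solutions which the minimizer can secure, and prove that its positive part is minimal.

For a constant positive discount and bounded data, stationary saddle points are classical; see Borkar and Ghosh \cite{BG}. The passage from finite to infinite horizon in \cite{Z} follows Fleming and McEneaney \cite{FM}. Among recent works, Huang and Wei \cite{HW} characterize values of infinite horizon games as unique bounded viscosity solutions. Bertucci, Lasry and Lions \cite{BLL} treat a sign-changing discount for one controller with quadratic cost in a bounded domain. Gutekunst, Herdegen and Hobson \cite{GHH} prove verification theorems for one-factor consumption models by an asymptotic analysis of the solution. Our notion of minimality is related to Agmon's solutions of minimal growth \cite{Ag} and to Everett's criterion for finite recursive games \cite{Ev}. The use of functions which a player can secure is in the spirit of the stochastic Perron method \cite{Si}.

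In discrete time the existence of a value is known for very general payoffs \cite{MS}, and the closest results on memory concern countable state spaces. Ornstein \cite{Or} and van der Wal \cite{vdW} obtained uniformly nearly optimal stationary strategies for one player. Ornstein's theorem does not extend to all Borel state spaces \cite{BR}; see \cite{DS} for absolutely continuous models. Nowak and Raghavan \cite{NR} showed, with a variant of the Big Match \cite{BF}, that it fails for two players. Kiefer, Mayr, Shirmohammadi and Totzke \cite{KMST} proved that one bit of memory restores uniformity in reachability games with finite action sets. Theorem \ref{single} uses Ornstein's idea of freezing a control where it performs well, and Theorem \ref{plane} uses the mechanism of \cite{NR}.

\section{Model}

Let $D$ and $\Gamma$ be compact metric spaces, and let $Y$ be the coordinate process on $\Omega=C([0,\infty);\R^N)$ with its natural filtration. The maximizer chooses $\delta$ from the class $\mathcal D$ of progressively measurable processes with values in $D$. As in \cite[Remark 4.4]{Z}, the minimizer may respond to the current action. Her class $\mathcal N$ consists of the maps $\eta:[0,\infty)\times\Omega\times D\to\Gamma$ which are measurable for the product of the progressive and Borel $\sigma$-fields, and we write $\eta_t=\eta(t,\cdot,\delta_t)$. The state equation is
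\begin{equation}\label{sde}
dY_t=i(Y_t,\delta_t,\eta_t)\,dt+dW_t,\qquad Y_0=y .
\end{equation}

\begin{as}\label{as1}
The functions $i,h,f$ on $\R^N\times D\times\Gamma$ are Borel, continuous in $(\delta,\eta)$ and bounded on bounded sets. Moreover $y\cdot i(y,\delta,\eta)\le C(1+|y|^2)$.
\end{as}

By the Girsanov theorem and localization, \eqref{sde} has a unique weak solution. We denote its expectation by $\E_y$, suppressing the strategies. The payoff is
\[
J(y,\delta,\eta)=\E_y\int_0^\infty\La_t f(Y_t,\delta_t,\eta_t)\,dt,\qquad
\La_t=\exp\int_0^t h(Y_s,\delta_s,\eta_s)\,ds .
\]
We omit arguments under integrals when they are clear. We write $B_R=\{|y|<R\}$, denote by $\tau_O$ the exit time from an open set $O$, and put $\tau_R=\tau_{B_R}$.

\begin{as}\label{as2}
There is $y_0\in\R^N$ such that for every $\delta\in\mathcal D$ and $\eta\in\mathcal N$
\[
\E_{y_0}\int_0^\infty\La_t\bigl(f^-(Y_t,\delta_t,\eta_t)+\ind_{B_1}(Y_t)\bigr)\,dt<\infty .
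\]
\end{as}

No uniformity in the strategies is required. Put $L^{\delta,\eta}u=\frac12\Delta u+i(y,\delta,\eta)\cdot\nabla u+h(y,\delta,\eta)u$. The Isaacs equation is
\begin{equation}\label{isaacs}
F[u]:=\max_{\delta\in D}\min_{\eta\in\Gamma}\bigl(L^{\delta,\eta}u+f(y,\delta,\eta)\bigr)=0 .
\end{equation}
For an open set $O$, let $\W(O)$ be the class of continuous functions on $O$ whose distributional Laplacian is locally bounded. It contains $C^2(O)$, and is contained in $C^1(O)$ and in $W^{2,p}_{loc}(O)$ for all $p<\infty$. Solutions, subsolutions ($F[u]\ge0$) and supersolutions ($F[u]\le0$) are always taken in this class, and the relations hold almost everywhere.

\begin{df}\label{minimal}
A solution $u\in\W(\R^N)$ of \eqref{isaacs} is \emph{minimal} if it has the following two properties.
\begin{itemize}
\item[\Mp] Every nonnegative supersolution $w$ on $\{u>0\}$ satisfies $w\ge u$ there.
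\item[\Mm] Every nonpositive subsolution $w$ on $\{u<0\}$ satisfies $w\le u$ there.
\end{itemize}
\end{df}

\begin{df}
A \emph{stationary feedback} is a strategy $\delta(Y_t)$, respectively $\eta(Y_t,\delta_t)$, given by a Borel function. A \emph{relay feedback} is given by two stationary feedbacks, called modes $0$ and $1$, a closed set $K$ and an open set $O\supset K$. The player starts in mode $0$, passes to mode $1$ whenever $Y_t\in K$, and returns to mode $0$ whenever $Y_t\notin O$.
\end{df}

Since $K$ and $\R^N\setminus O$ are disjoint closed sets, a relay switches finitely often on every bounded time interval.

For $u\in\W(O)$, measurable selection gives stationary feedbacks $\delta_u$ and $\eta_u$ on $O$ such that
\[
L^{\delta_u,\eta}u+f(y,\delta_u,\eta)\ \ge\ F[u]\ \ge\ L^{\delta,\eta_u}u+f(y,\delta,\eta_u)\qquad\text{for all }\delta\in D,\ \eta\in\Gamma .
\]
The order of $\max$ and $\min$ enters the proofs only through these selectors. Under the Isaacs condition, that is, when $\max$ and $\min$ in \eqref{isaacs} commute, $\eta_u$ can be chosen independent of $\delta$.

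We use the following standard facts.

\emph{Restarting.} Given the path up to a stopping time $\sigma<\infty$, the shifted process solves \eqref{sde} from $Y_\sigma$ with the shifted strategies \cite[Section 6.2]{SV}. Suppose a strategy of the minimizer keeps $J\le\phi$ for all initial states and all $\delta$. If she starts to use it at time $\sigma$, then the conditional expectation of $\int_\sigma^\infty\La f\,dt$ is at most $\La_\sigma\phi(Y_\sigma)$. The analogous statement holds for the maximizer.

\emph{Dynkin's formula.} The It\^o formula holds for functions in $\W$ \cite[Section 2.10]{Kr}. If $O$ is bounded, then $\tau_O<\infty$ a.s. and $\sup_{t\le\tau_O}\La_t\le1+C\int_0^{\tau_O}\La_t\,dt$. Suppose that the last integral has finite expectation and that $u\in\W(O)\cap C(\overline O)$. If $L^{\delta_t,\eta_t}u+f\ge0$ along the path, dominated convergence gives
\[
u(y)\le\E_y\Bigl[\int_0^{\tau_O}\La f\,dt+\La_{\tau_O}u(Y_{\tau_O})\Bigr].
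\]
The same holds with both inequalities reversed, and with any locally bounded function in place of $f$.

\emph{Elliptic estimates.} Consider functions satisfying $|\Delta u|\le C(y)(1+|u|+|\nabla u|)$, with a fixed locally bounded function $C$. They solve linear equations with locally bounded coefficients. Hence a locally bounded family of them is relatively compact in $C^1_{loc}$ \cite[Theorem 9.11]{GT}, and our equations pass to such limits. Those which are nonnegative on $B_{2R}$ satisfy the Harnack inequality $\sup_{B_R}u\le C_R(1+\inf_{B_R}u)$ \cite[Theorems 8.17, 8.18]{GT}.

We also need the method of sub- and supersolutions.

\begin{lem}\label{dirichlet}
Let $O$ be a bounded smooth open set. Let $H(y,u,p)$ be Borel and, uniformly in $y\in O$, Lipschitz in $(u,p)$ and bounded at $(u,p)=0$. Let $\underline u,\overline u,g$ be of class $\W$ near $\overline O$. Suppose that $\underline u\le\overline u$ are a subsolution and a supersolution of $\frac12\Delta u+H(y,u,\nabla u)=0$ in $O$, and that $\underline u\le g\le\overline u$ on $\partial O$. Then there is a solution $u\in\W(O)\cap C^1(\overline O)$ with $u=g$ on $\partial O$ and $\underline u\le u\le\overline u$.
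\end{lem}

\begin{proof}
Replace the second argument of $H$ by $(u\vee\underline u)\wedge\overline u$. The new nonlinearity, multiplied by any $s\in[0,1]$, is bounded by $C(1+|p|)$. The maximum principle and the global $W^{2,p}$ theory \cite[Theorems 9.1, 9.13, 9.15]{GT} give an a priori bound in $C^{1,\alpha}(\overline O)$. The Leray--Schauder theorem \cite[Theorem 11.3]{GT} then gives a solution $u$. On $\{u>\overline u\}$ the function $z=u-\overline u$ satisfies $\frac12\Delta z+C|\nabla z|\ge0$, so this set is empty by the maximum principle. In the same way $u\ge\underline u$.
\end{proof}

\begin{prop}\label{weight}
Under Assumptions \ref{as1} and \ref{as2} there are a positive function $U\in\W(\R^N)$ and a bounded Borel function $\psi>0$, bounded away from zero on compact sets, such that
\begin{equation}\label{U}
L^{\delta,\eta}U+f^-+\psi\le0\qquad\text{for all }\delta\in D,\ \eta\in\Gamma .
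\end{equation}
For all initial states, strategies and stopping times $\sigma$,
\begin{equation}\label{U2}
\E_y\Bigl[\int_0^\sigma\La(f^-+\psi)\,dt+\La_\sigma U(Y_\sigma)\ind_{\{\sigma<\infty\}}\Bigr]\le U(y).
\end{equation}
Moreover, one can take $U(y)\le\sup_{\delta,\eta}\E_y\int_0^\infty\La(f^-+\ind_{B_1})\,dt$.
\end{prop}

\begin{proof}
By the Girsanov theorem there are $c_n\in(0,1]$ with $\E_y[\La_1;Y_1\in B_1]\ge c_n$ for all $y\in B_n$ and all strategies. Conditioning at time $t$ and integrating in $t$, we get for every $y$
\[
c_n\E_y\int_0^\infty\La\ind_{B_n}\,dt\le\E_y\int_0^\infty\La\ind_{B_1}\,dt .
\]
Put $\psi=\sum_{n\ge1}2^{-n}c_n\ind_{B_n}$ and $g=f^-+\psi$. Then $\E_y\int_0^\infty\La g\,dt\le\E_y\int_0^\infty\La(f^-+\ind_{B_1})\,dt$.

For integers $R$, Lemma \ref{dirichlet} gives $U_R\ge0$ such that
\[
\tfrac12\Delta U_R+\max_{\delta,\eta}\bigl(i\cdot\nabla U_R+\min(hU_R,R)+g\bigr)=0\ \text{ in }B_R,\qquad U_R=0\ \text{ on }\partial B_R .
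\]
The barriers are $0$ and $M(e^{\alpha R}-e^{\alpha y_1})$ with large $\alpha$ and $M$. A maximizing pair of stationary feedbacks satisfies $L^{\delta,\eta}U_R+g\ge0$, and for this pair
\begin{equation}\label{UR}
U_R(y)\le\E_y\int_0^\infty\La g\,dt,\qquad y\in B_R .
\end{equation}
Indeed, if the right side is finite, then Dynkin's formula applies.

Suppose that the sequence $U_R$ is not locally bounded. By the Harnack inequality, $\inf_{B_1}U_R$ is unbounded. Split $B_1$ into Borel sets $A_1,A_2,\dots$ of positive measure, and use constant actions up to time $1$. Choose $R_j$ with $\E_{y_0}[\La_1;Y_1\in A_j]\inf_{B_1}U_{R_j}\ge1$. If $Y_1\in A_j$, continue with the maximizing pair for $U_{R_j}$. By \eqref{UR} this gives $\E_{y_0}\int_0^\infty\La g\,dt=\infty$, contrary to Assumption \ref{as2}.

So a subsequence of $U_R$ converges to a solution $U\ge0$ of $\max_{\delta,\eta}(L^{\delta,\eta}U+g)=0$. The upper bound for $U$ follows from \eqref{UR}. The It\^o formula and the Fatou lemma give \eqref{U2}, and \eqref{U2} gives $U>0$.
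\end{proof}

From now on $(U,\psi)$ is any pair as in the first sentence of the proposition. By \eqref{U2}, $J$ is well defined at every initial state, $J\ge-U$, and Dynkin's formula is available in every bounded open set. Also
\begin{equation}\label{limit}
\E_y\int_0^{T_n}\La f\,dt\to J(y,\delta,\eta)\qquad\text{for stopping times }T_n\uparrow\infty .
\end{equation}
By \eqref{U}, $-U$ is a subsolution and $F[w+sU]\le F[w]$ for $s\ge0$. On a given ball, $MU$ is a supersolution for large $M$.

Finally, the \emph{comparison principle} holds in every bounded open set. Let $u$ be a subsolution and $w$ a supersolution, both continuous up to the boundary, with $u\le w$ on the boundary. Then $u\le w$ inside. To see this, apply Dynkin's formula to $u-w$ with the pair $(\delta_u,\eta_w)$.

The next two examples have one player and $N=1$. In both, $k$ is a smooth function with $\ind_{[-1,1]}\le k\le\ind_{[-2,2]}$, and $|f|+\ind_{B_1}\le-Ch$, so Assumption \ref{as2} holds. Neither example has the common majorant required in \cite{Z}.

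\begin{rem}\label{ex1}
\emph{Finite horizon values need not converge to the value.} Let $\phi\ge0$ be a nonzero smooth function supported in $(-1,1)$. Take $D=[-1,1]$, $i=\delta y$, $h=-k$ and $f=L^\delta\phi$. The payoff up to time $T$ is $\E_y[\La_T\phi(Y_T)]-\phi(y)$. The first term has a limit and is integrable in $T$. Hence $J=-\phi$ for every control.

Now start at $0$, and use $\delta=1$ before time $T/2$ and $\delta=-1$ afterwards, where $T\ge2$. For $1\le t\le T$ the variable $Y_t$ is Gaussian with variance at least $\frac14e^{2\min(t,T-t)}$. So $\E_0\int_0^Tk(Y_t)\,dt$ is bounded in $T$. Since $Y_T$ has law $N(0,1-e^{-T})$, we get $\E_0[\La_T\phi(Y_T)]\ge c>0$ for all $T\ge2$.
\end{rem}

\begin{rem}\label{ex2}
\emph{The maximizer need not be optimal.} Take $D=[0,1]$, $i=1$, $h=-\delta-k$ and $f=\delta e^y/(1+e^y)+k$. Then $J\le1$. Waiting until $Y$ is large and then using $\delta=1$ shows that the value is $1$. The only maximizer in the equation is $\delta=0$. It yields $1-z$, where $z(y)=\E_y\exp(-\int_0^\infty k\,dt)>0$. Note also that all the functions $1+sz$, $s\ge0$, are bounded solutions.
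\end{rem}

\section{Verification with relay feedbacks}

Assumptions \ref{as1} and \ref{as2} hold throughout this section. We first show that \Mp{} allows us to approximate $u^+$ by positive solutions in bounded domains.

\begin{lem}\label{exhaust}
Let $u$ be a solution satisfying \Mp, and put $G=\{u>0\}$. Let $K\subset G$ be compact and $\kappa>0$. There are a bounded open set $O$ with $K\subset O\subset\overline O\subset G$ and a function $w$, of class $\W$ near $\overline O$, such that
\[
F[w]=0\ \text{ and }\ 0<w\le u\ \text{ in }O,\qquad w=0\ \text{ on }\partial O,\qquad w\ge u-\kappa\ \text{ on }K .
\]
\end{lem}

\begin{proof}
If $K$ is empty, take $O$ empty. Otherwise we may assume $\kappa<\min_Ku$. Choose $s>0$ with $2sU\le\kappa$ on $K$, put $\lambda=\max_{\delta,\eta}|f|/(sU)$, and consider the equation
\[
F[w]+\lambda w^-=0 .
\]
The function $-sU$ is a subsolution of it, and $u$ is a solution in $G$. Exhaust $G$ by bounded smooth open sets $G_n$ with $\overline{G_n}\subset G$. Lemma \ref{dirichlet} gives solutions $w_n$ in $G_n$ with $-sU\le w_n\le u$ and $w_n=-sU$ on $\partial G_n$.

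A subsequence converges locally uniformly in $G$ to a function $w_\infty$ with $F[w_\infty]\le0$. Then $w_\infty+sU$ is a nonnegative supersolution of \eqref{isaacs} on $G$, so $w_\infty\ge u-sU$ by \Mp. Hence $w_n\ge u-\kappa>0$ on $K$ for some $n$. Take $w=w_n$ and $O=\{w_n>0\}$.
\end{proof}

\begin{prop}\label{verify}
Let $u\in\W(\R^N)$ solve \eqref{isaacs}, and let $\eps>0$.
\begin{itemize}
\item[(a)] If $u$ satisfies \Mp, there is a relay feedback $\delta$ with $J(y,\delta,\eta)\ge u(y)-2\eps U(y)$ for all $y\in\R^N$ and $\eta\in\mathcal N$.
\item[(b)] If $u$ satisfies \Mm, there is a relay feedback $\eta$ with $J(y,\delta,\eta)\le u(y)+2\eps U(y)$ for all $y\in\R^N$ and $\delta\in\mathcal D$.
\end{itemize}
Mode $0$ is $\delta_u$ in \textup{(a)} and $\eta_u$ in \textup{(b)}.
\end{prop}

\begin{proof}
We prove (a).

\emph{Construction.} Put $r_1=1$. Given $r_n$, let
\[
K_n=\{y:\ |y|=r_n+1,\ u(y)\ge\eps U(y)\}.
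\]
Choose $d_n\in(0,1)$ such that the closed $d_n$-neighbourhood $K_n'$ of $K_n$ lies in $\{u>0\}$. The coefficients are locally bounded and $\psi$ is locally bounded away from zero. So there is $\kappa_n>0$ such that
\begin{equation}\label{kappa}
\kappa_n\le\eps\,\E_z\int_0^{\tau_{B(z,d_n)}}\La\psi\,dt\qquad\text{for all }z\in K_n\text{ and all strategies},
\end{equation}
where $B(z,d)$ is the open ball with centre $z$ and radius $d$. Let $(O_n',w_n)$ be given by Lemma \ref{exhaust} for $K_n'$ and $\kappa_n$. Put $O_n=O_n'\cap\{|y|>r_n\}$, so that $K_n'\subset O_n$. Choose $r_{n+1}>r_n+2$ with $\overline{O_n}\subset B_{r_{n+1}}$.

The sets $\overline{O_n}$ are disjoint. The relay is defined by $K=\bigcup K_n$ and $O=\bigcup O_n$. It uses $\delta_u$ in mode $0$, and $\delta_{w_n}$ on $O_n$ in mode $1$.

\emph{The cost of switching.} Fix $y$ and $\eta$. Put $P_t=u(Y_t)$ in mode $0$, $P_t=w_n(Y_t)$ in mode $1$ when $Y_t\in O_n$, and $P_{0-}=u(y)$. Between switches, $\La_tP_t+\int_0^t\La f\,ds$ has nonnegative drift. At a switch to mode $0$ the jump of $P$ is nonnegative, because $w_n\le u$.

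At a switch to mode $1$ at a point $z\in K_n$ the jump is at least $-\kappa_n$. The relay then stays in mode $1$ at least until $Y$ leaves $B(z,d_n)$. These time intervals are disjoint. By \eqref{kappa} and \eqref{U2}, the expected sum of all downward jumps of $\La P$ is therefore at most
\[
\eps\,\E_y\int_0^\infty\La\psi\,dt\le\eps U(y).
\]

\emph{The terminal term.} Let $r_n>|y|$. Define $T_n$ as the first time at which one of the following occurs:
\begin{itemize}
\item[(i)] $|Y_t|=r_n+1$ and $u(Y_t)\le\eps U(Y_t)$;
\item[(ii)] a period of mode $1$ in $O_n$ ends at a point with $|Y_t|>r_n$.
\end{itemize}
In case (i) we have $P_{T_n-}\le u(Y_{T_n})$. In case (ii), $Y_{T_n}\in\partial O_n'$ and $P_{T_n-}=0$. So in both cases $P_{T_n-}\le\eps U(Y_{T_n})$.

We claim that $\tau_{r_n}\le T_n\le\tau_{r_{n+1}}$. The first inequality is clear. For the second, fix a path, and let $s$ be its last visit to the sphere of radius $r_n+1$ before $\tau_{r_{n+1}}$. If $Y_s\notin K_n$, then (i) occurs at time $s$. If $Y_s\in K_n$, the relay is in mode $1$ at time $s$. This period ends between $s$ and $\tau_{r_{n+1}}$, hence at a point with $|Y_t|>r_n+1$, and (ii) occurs.

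Thus $Y$ stays in a bounded set up to time $T_n$. As in Dynkin's formula, dominated convergence gives
\[
u(y)-\eps U(y)\le\E_y\Bigl[\int_0^{T_n}\La f\,dt+\La_{T_n}P_{T_n-}\Bigr]\le\E_y\int_0^{T_n}\La f\,dt+\eps U(y),
\]
where the last step uses \eqref{U2}. Since $T_n\uparrow\infty$, (a) follows from \eqref{limit}.

This argument and Lemma \ref{exhaust} use Assumption \ref{as2} only through \eqref{limit} and the inequality $L^{\delta,\eta}U\le-\psi$. Both are preserved when we interchange the players and change the signs of $u$ and $f$. This proves (b).
\end{proof}

\section{Infinite horizon game}

We can now prove the main result.

\begin{thm}\label{main}
Suppose that Assumptions \ref{as1} and \ref{as2} hold. Then
\[
v(y):=\sup_{\delta\in\mathcal D}\inf_{\eta\in\mathcal N}J(y,\delta,\eta)=\inf_{\eta\in\mathcal N}\sup_{\delta\in\mathcal D}J(y,\delta,\eta),\qquad y\in\R^N .
\]
Either $v\equiv+\infty$ and \eqref{isaacs} has no minimal solution, or $v$ is finite everywhere and the following hold.
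\begin{itemize}
\item[(a)] The function $v$ is the unique minimal solution of \eqref{isaacs}. It is the greatest solution satisfying \Mp{} and the least solution satisfying \Mm.
\item[(b)] If $i,h,f$ are locally H\"older continuous in $y$, uniformly in the actions, then $v\in C^2(\R^N)$.
\item[(c)] For each $\eps>0$ there are relay feedbacks $\delta^\eps$ and $\eta^\eps$ such that, for all $y$, $\delta$ and $\eta$,
\[
J(y,\delta^\eps,\eta)\ge v(y)-\eps U(y),\qquad J(y,\delta,\eta^\eps)\le v(y)+\eps U(y).
\]
Under the Isaacs condition, $\eta^\eps$ can be chosen not to depend on the action of the maximizer.
\end{itemize}
\end{thm}

\begin{proof}
\emph{Step 1: the infinite case.} By Lemma \ref{dirichlet} there are solutions $u_R\ge-U$ in $B_R$ with $u_R=-U$ on $\partial B_R$. Let the maximizer use $\delta_{u_R}$ up to time $\tau_R$. Since $J\ge-U$ for every continuation, Dynkin's formula gives $\sup_\delta\inf_\eta J\ge u_R$ in $B_R$.

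Apply the Harnack inequality to $u_R+U$. If a subsequence tends to $+\infty$ everywhere, both values are infinite. By Proposition \ref{verify}(b) there is then no minimal solution. Otherwise a subsequence converges to a solution $u_\infty\ge-U$ on $\R^N$, and $\overline u=u_\infty+U$ is a nonnegative supersolution. We assume this from now on.

\emph{Step 2: secured functions.} Call a Borel function $\phi:\R^N\to\R$ \emph{secured} if for every $\eps>0$ there is $\eta\in\mathcal N$ with $J(y,\delta,\eta)\le\phi(y)+\eps U(y)$ for all $y$ and $\delta$. A secured function is at least $-U$. The function $\overline u$ is secured by $\eta_{\overline u}$; this follows from Dynkin's formula in $B_R$, the inequality $\overline u\ge0$, and \eqref{limit}.

A finite pointwise limit $\phi$ of secured functions $\phi_n$ is secured. Indeed, the minimizer can use a strategy for $\phi_n$, where $n$ is the first index with $\phi_n(Y_0)\le\phi(Y_0)+\eps U(Y_0)$.

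Let $\mathcal S$ be the set of secured solutions $u$ on $\R^N$ with $u\le\overline u$. We prove the following claim.

\smallskip
\noindent\emph{Let $\phi\le\overline u$ be continuous and secured. Suppose that, for every ball $B$, each solution $u\in\W(B)\cap C(\overline B)$ with $u\le\phi$ on $\partial B$ satisfies $u\le\phi$ in $B$. Then $\phi\ge u$ for some $u\in\mathcal S$.}
\smallskip

Choose smooth functions $g_n$ with $\phi-U/n\le g_n\le\phi$ on $\partial B_n$. Lemma \ref{dirichlet} gives solutions $u_n\ge-(1+1/n)U$ in $B_n$ with boundary values $g_n$. By hypothesis $u_n\le\phi$. The function equal to $u_n+U/n$ in $B_n$ and to $\phi$ elsewhere is secured. To see this, let the minimizer use $\eta_{u_n}$ up to $\tau_n$ and restart with a strategy for $\phi$, and apply \eqref{U2}. A subsequence of $u_n$ converges locally uniformly to a solution $u\le\phi$, and this limit is secured. The claim is proved.

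Taking $\phi=\overline u$, we see that $\mathcal S$ is nonempty. By the elliptic estimates it is compact for locally uniform convergence. Hence it has an element $v_0$ which is minimal for the pointwise order.

\emph{Step 3: $v_0$ satisfies \Mp.} Let $w\ge0$ be a supersolution on $G=\{v_0>0\}$. For $\kappa>0$ put
\[
\tilde w=w+\kappa U,\qquad O=\{y\in G:\tilde w(y)<v_0(y)\}.
\]
On $\overline O$ we have $v_0\ge\kappa U$. So $\overline O\subset G$, and $\tilde w=v_0$ on $\partial O$. Let $\phi=\tilde w$ on $O$ and $\phi=v_0$ elsewhere. This function is continuous.

If a solution $u$ in a ball $B$ satisfies $u\le\phi$ on $\partial B$, comparison gives first $u\le v_0$ in $B$, and then $u\le\tilde w$ in $B\cap O$. Thus $u\le\phi$ in $B$.

Next we show that $\phi$ is secured. From $y\in O$ let the minimizer use $\eta_{\tilde w}$ up to the time $\sigma=\tau_O$, which may be infinite. Dynkin's formula in $O\cap B_R$ and the inequality $\tilde w\ge0$ give
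\[
\tilde w(y)\ge\E_y\int_0^{\sigma\wedge\tau_R}\La f\,dt+\E_y\bigl[\La_\sigma v_0(Y_\sigma);\sigma<\tau_R\bigr].
\]
Let $R\to\infty$, using monotone convergence and the integrability of $\La f^-$. We obtain
\[
\tilde w(y)\ge\E_y\int_0^{\sigma}\La f\,dt+\E_y\bigl[\La_\sigma v_0(Y_\sigma);\sigma<\infty\bigr].
\]
At time $\sigma$ the minimizer restarts with a strategy which keeps $J\le v_0+\eps U$. By \eqref{U2}, the total payoff is at most $\tilde w(y)+\eps U(y)$. From $y\notin O$ she uses that strategy at once.

The claim in Step 2 now gives $u\in\mathcal S$ with $u\le\phi\le v_0$. Since $v_0$ is a minimal element, $\phi=v_0$, and so $O$ is empty. Letting $\kappa\to0$ we get $w\ge v_0$.

\emph{Step 4: conclusion.} By Proposition \ref{verify}(a) and the definition of $\mathcal S$,
\[
\sup_\delta\inf_\eta J\ge v_0\ge\inf_\eta\sup_\delta J .
\]
So the game has the value $v=v_0$.

To prove \Mm, let $w\le0$ be a subsolution on $\{v<0\}$. Put $\tilde w=w-\kappa U$, and let $O$ be the subset of $\{v<0\}$ where $\tilde w>v$. Let the maximizer use $\delta_{\tilde w}$ up to $\tau_O$ and restart with the relay of Proposition \ref{verify}(a). The computation of Step 3, with the inequalities reversed, shows that he obtains at least $\tilde w-2\eps U$ from every point of $O$. Since $v$ is the value and $\eps$ is arbitrary, $O$ is empty. Letting $\kappa\to0$ gives $w\le v$.

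Thus $v$ is a minimal solution. By Proposition \ref{verify}, every solution satisfying \Mp{} is at most $v$, and every solution satisfying \Mm{} is at least $v$. This proves (a), and the same proposition gives (c). In case (b), $\Delta v$ is locally H\"older continuous because $v\in C^{1,\alpha}_{loc}$. The Schauder theory gives $v\in C^2$.
\end{proof}

\section{Stationary feedbacks}

We now ask when the relay is needed. We begin with control problems, where $\Gamma$ is a single point and $\eta$ is omitted. By Remark \ref{ex2}, the feedback in the next theorem cannot always be $\delta_v$.

\begin{thm}\label{single}
Suppose that Assumptions \ref{as1} and \ref{as2} hold, $\Gamma$ is a single point and $v$ is finite. For every $\eps\in(0,1)$ there is a stationary feedback $\hat\delta$ such that
\[
J(y,\hat\delta)\ge v(y)-\eps\bigl(v(y)+U(y)\bigr)\qquad\text{for all }y\in\R^N .
\]
\end{thm}

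\begin{proof}
To \emph{freeze} a feedback on a Borel set means to substitute it into the coefficients on that set. This preserves both assumptions and \eqref{U}, and does not increase the value.

\emph{One step.} Consider a problem obtained by freezing, and let $u$ be its value. Since there is one player, $L^\delta u+f\le0$ for every action. Hence
\begin{equation}\label{excessive}
u+U\ge0,\qquad L^\delta(u+U)\le0\quad\text{for all }\delta\in D .
\end{equation}
Let $K\subset\{u>0\}$ be compact and $\theta\in(0,1)$. Take $(O,w)$ from Lemma \ref{exhaust} with $w\ge(1-\theta^2)u$ on $K$, and put
\[
A=\{y\in O:w(y)>(1-\theta)u(y)\}.
\]
Then $K\subset A$ and $\overline A\subset O$. We have $L^{\delta_w}(u-w)\le0$ in $A$ and $u-w=\theta u$ on $\partial A$. So under the feedback $\delta_w$,
\begin{equation}\label{exit}
\E_y\bigl[\La_{\tau_A}u(Y_{\tau_A})\bigr]\le\theta^{-1}(u-w)(y)\le\theta u(y),\qquad y\in K .
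\end{equation}
Freeze $\delta_w$ on $A$, and let $u'$ be the new value. We claim that
\begin{equation}\label{loss}
u-u'\le\theta(u+U)\qquad\text{on }\R^N .
\end{equation}
This is trivial if $A$ is empty. Otherwise let $m\ge0$ be the least number such that
\begin{equation}\label{m}
u-u'\le\theta(u+U)+mU
\end{equation}
holds on $\overline A$. The two problems coincide up to the hitting time $\sigma$ of $\overline A$. In the new problem, follow any control up to $\sigma$ and restart with a nearly optimal one from Theorem \ref{main}(c). This shows that
\[
(u-u')(y)\le\sup_\delta\E_y\bigl[\La_\sigma(u-u')(Y_\sigma);\sigma<\infty\bigr].
\]
By \eqref{excessive} and \eqref{U2}, inequality \eqref{m} therefore holds everywhere. In particular $u'\ge-(\theta+m)U$ on $\partial O$, where $u>0$.

Now start from $y\in\overline A$ and use $\delta_w$ in $O$, which is allowed in the new problem. The number $c=\inf_{y\in\overline A}\E_y\int_0^{\tau_O}\La\psi\,dt$ is positive. Dynkin's formula for $u'-w$ and \eqref{U2} give
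\[
u'(y)\ge w(y)-(\theta+m)(U(y)-c)\ge(1-\theta)u(y)-(\theta+m)U(y)+\theta c .
\]
So \eqref{m} holds on the compact set $\overline A$ with a positive margin. This forces $m=0$ and proves \eqref{loss}.

\emph{Iteration.} Put $v_0=v$. At step $n$ apply the construction with
\[
u=v_{n-1},\qquad\theta=\theta_n=2^{-n}\eps,\qquad K=K_n=\{|y|\le n,\ v_{n-1}\ge1/n\}.
\]
Denote the resulting set by $A_n$ and the new value by $v_n$. By \eqref{loss}, $v_n$ decreases to a function $v_\infty$ with $v_\infty+U\ge(1-\eps)(v+U)$. At each point the coefficients are changed at most once. By the elliptic estimates, $v_\infty$ solves the equation of the problem frozen on $\bigcup A_n$. Let $\hat\delta$ be the frozen action on $\bigcup A_n$ and $\delta_{v_\infty}$ elsewhere. Then $v_\infty$ solves the linear equation $L^{\hat\delta}v_\infty+f(\cdot,\hat\delta)=0$.

We check \Mp{} for this equation. Let $z\ge0$ be a supersolution of it on $\{v_\infty>0\}$. Let $\kappa>0$ and $v_\infty(y)>\kappa U(y)$. Then $y\in K_n$ for large $n$. Apply Dynkin's formula to $v_\infty-z$ in $A_n\cap\{v_\infty>\kappa U\}$. Using $v_\infty\le v_{n-1}$, \eqref{U2} and \eqref{exit}, we get
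\[
(v_\infty-z)(y)\le\kappa U(y)+\E_y\bigl[\La_{\tau_{A_n}}v_{n-1}(Y_{\tau_{A_n}})\bigr]\le\kappa U(y)+\theta_nv(y).
\]
Letting $n\to\infty$ and $\kappa\to0$ gives $v_\infty\le z$. Proposition \ref{verify}(a), applied to the problem with $\hat\delta$ frozen everywhere, yields $J(\cdot,\hat\delta)\ge v_\infty$.
\end{proof}

On the line, two players can also do without memory.

\begin{thm}\label{line}
Let $N=1$. Suppose that Assumption \ref{as1} holds, and that Assumption \ref{as2} holds with $|f|$ in place of $f^-$. Then $v$ is finite. For every $\eps>0$ and every bounded set of initial states, each player has a stationary feedback which is $\eps$-optimal on that set against all strategies of the opponent.
\end{thm}

\begin{proof}
Proposition \ref{weight}, applied to the reward $-|f|$, gives $U$ with $L^{\delta,\eta}U+|f|+\psi\le0$. So $|v|\le U$, and by symmetry it suffices to treat the maximizer.

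Fix $\theta\in(0,1)$ and put $\ell_\pm=\liminf_{y\to\pm\infty}v/U$. Call an end of the line positive if the corresponding limit is positive. For each positive end choose $a_\pm>0$ with $\ell_\pm-\theta<a_\pm<\ell_\pm$. Take $R$ so large that $[-R,R]$ contains the given set, and that $v>a_\pm U$ on $\{\pm y\ge R\}$ for each positive end. Put $\beta=v-a_\pm U$ on $\{\pm y>R\}$ for the positive ends, and $\beta=(1-\theta)v$ elsewhere. On each of these pieces, $\beta-\theta U$ is a subsolution under $\delta_v$ for every action of the minimizer.

Let $K$ consist of those of the points $\pm R$ which correspond to positive ends. These are the only discontinuities of $\beta$. Lemma \ref{exhaust} gives $(O,w)$ with $w>\beta$ near $K$. Near $\partial O$ we have $\beta>w$, because $\beta>0$ on $\overline O$. Define
\[
\phi=\max(w,\beta)-\theta U\ \text{ on }O,\qquad\phi=\beta-\theta U\ \text{ elsewhere}.
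\]
Locally $\phi$ is the maximum of at most two functions of class $\W$. Let $\hat\delta=\delta_w$ on $\{y\in O:w>\beta\}$ and $\hat\delta=\delta_v$ elsewhere. By the Tanaka formula, $\La_t\phi(Y_t)+\int_0^t\La f\,ds$ is a local submartingale under $\hat\delta$ for every $\eta$.

At both ends $\liminf\phi/U<0$. So there are bounded intervals increasing to $\R$ with $\phi<0$ at their endpoints. Stopping at the exit times of these intervals and using \eqref{limit}, we get $J(\cdot,\hat\delta,\eta)\ge\phi$. Finally, $\phi\ge v-2\theta U$ on $[-R,R]$, and $\theta$ is arbitrary.
\end{proof}

With two players in the plane, the bit of memory is necessary.

\begin{thm}\label{plane}
There is a game with $N=2$, smooth coefficients which are bounded together with their derivatives, and $h\le0$, having the following properties. It satisfies the Isaacs condition, Assumption \ref{as1}, and Assumption \ref{as2} with $|f|$ in place of $f^-$. Its value $v$ is smooth and bounded. There are $y^*\in\R^2$ and $c_0>0$ such that
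\[
\inf_{\eta\in\mathcal N}J(y^*,\delta,\eta)\le v(y^*)-c_0\qquad\text{for every stationary feedback }\delta .
\]
\end{thm}

\begin{proof}
Let $V=\{y_1\ge|y_2|\}$. Choose smooth functions $\phi,k:\R^2\to[0,1]$ with bounded derivatives as follows. The function $\phi$ equals $1$ on $V$ and vanishes at distance at least $1$ from $V$. The function $k$ equals $1$ within distance $1$ of $\partial V$ and vanishes at distance at least $2$ from $\partial V$. Take $D=[0,1]$, $\Gamma=[-1,1]\times[-4,4]$, and
\[
i=\eta,\qquad h=-\delta\phi-k,\qquad f=\delta\phi\,\eta_1-L^{\delta,\eta}\phi .
\]
The coefficients are affine in each action, so the Isaacs condition holds. Also $|f|+\ind_{B_1}\le-Ch$, which gives the integrability assumption. By the It\^o formula,
\begin{equation}\label{J}
J(y,\delta,\eta)=\phi(y)+\E_y\int_0^\infty\La\,\delta\phi\,\eta_1\,dt-\lim_{T\to\infty}\E_y[\La_T\phi(Y_T)]\ \ge\ \phi(y)-1 .
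\end{equation}
The inequality holds because $\int_0^\infty\La\,\delta\phi\,dt+\La_\infty\le1$.

\emph{Step 1: the value is $\phi$.} We have $F[\phi]=\max_\delta\min_\eta\delta\phi\eta_1=0$, and \Mm{} is vacuous. On $G=\{\phi>0\}$ we have $y_1>-1$ and $1-\phi\le k$. For $s\in(0,1]$ put $\zeta=\phi-s(y_1+2)$. With the action $\delta=s$,
\[
L^{s,\eta}\zeta+f=s\bigl[-(1-\phi)\eta_1+(s\phi+k)(y_1+2)\bigr]\ge0\qquad\text{on }G .
\]
So $\zeta$ is a subsolution on $G$. The set $G\cap\{\zeta>0\}$ is bounded, and its closure lies in $G$. By comparison, every nonnegative supersolution on $G$ is at least $\zeta$. Letting $s\to0$ proves \Mp, and Theorem \ref{main} gives $v=\phi$.

\emph{Step 2: the loss of a stationary feedback.} Fix a stationary feedback $\delta$, and put
\[
a(y)=\delta(y)\phi(y),\qquad q=\phi-\inf_\eta J(\cdot,\delta,\eta).
\]
By Step 1 and \eqref{J}, $0\le q\le1$. Theorem \ref{main}, applied with $\delta$ frozen, shows that $q\in\W(\R^2)$ and
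\[
\max_{\eta\in\Gamma}\bigl(\tfrac12\Delta q+\eta\cdot\nabla q-(a+k)q-a\eta_1\bigr)=0 .
\]
Hence $|\nabla q|$ is bounded by a constant independent of $\delta$, and
\begin{equation}\label{q}
\tfrac12\Delta q+\eta\cdot\nabla q-kq\le-a(1-q)\le0\qquad\text{whenever }\eta_1=-1\text{ or }y\notin G .
\end{equation}

The set $\{k>0\}$ lies in the union of the two strips $|y_1\pm y_2|<3$. Suppose that during some time interval each of the processes $Y^1\pm Y^2$ has a drift of constant sign and of modulus at least $\frac12$. Then over this interval
\begin{equation}\label{strip}
\E\int k(Y_t)\,dt\le C_1,
\end{equation}
with an absolute constant $C_1$. For a positive drift this follows from the It\^o formula for a bounded increasing function $\chi$ with $\chi''+\frac12\chi'\ge\ind_{[-3,3]}$. A negative drift is symmetric.

Let $\mu(dx)=\frac12e^{-|x|}dx$. This is the invariant law of the ergodic diffusion $dX=-\frac12\sgn X\,dt+dW$.

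\emph{Step 3: there is $x\in\R^2$ with $q(x)\ge\frac12$.} Suppose that $q<\frac12$ everywhere. Start with $Y^1_0=n$ and with $Y^2_0$ of law $\mu$, and let $\eta_2=-\frac12\sgn Y^2$. For constant $\eta_1$ the coordinates are independent and $Y^2$ is stationary. Put $b(s)=\int(a+k)(s,r)\,\mu(dr)$.

First take $\eta_1=-1$. The It\^o formula, \eqref{q} and \eqref{strip} give $\E\int_0^\infty(a+k)\,dt\le1+3C_1$. The Green function of $Y^1$ equals $1$ on $(-\infty,n]$. So $\int_{-\infty}^nb\,ds\le1+3C_1$ for all $n$, and $b$ is integrable.

Now take $\eta_1=1$. Then
\[
e_n:=\E\int_0^\infty(a+k)\,dt=\int_{\R}b(s)e^{-2(n-s)^+}ds\to0\qquad\text{as }n\to\infty .
\]
Also $\E\phi(Y_T)\to1$ as $T\to\infty$. By \eqref{J}, $\int q(n,r)\,\mu(dr)\ge1-2e_n$. For large $n$ this contradicts $q<\frac12$.

\emph{Step 4: the minimizer can reach $x$.} By the gradient bound, $q\ge\frac14$ on $B(x,r_0)$, where $r_0>0$ does not depend on $\delta$. Put $p_0=\mu((-r_0,r_0))$ and $y^*=(0,-3)$. For large $T$, let the minimizer start at $y^*$ and use three phases:
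\begin{itemize}
\item $\eta=(1,-2)$ on $[0,T)$;
\item $\eta=(-1,4)$ on $[T,3T/2)$;
\item $\eta=(-1,-\frac12\sgn(Y^2-x_2))$ until the first time $\sigma\ge3T/2$ with $Y^1_\sigma\le x_1$.
\end{itemize}
By \eqref{strip}, $\E\int_0^\sigma k\,dt\le3C_1$. Let $\mathcal A$ be the event that $Y^1+Y^2<-2$ throughout the first phase. Its probability is at least $1-e^{-1}>\frac12$, and on it the first phase avoids $G$.

As $T\to\infty$, we have $Y_{3T/2}=(T/2,0)+O(\sqrt T)$ in probability. In the third phase the coordinates are conditionally independent. The second one reaches $x_2$ within time $O(\sqrt T)$, while the first needs time $T/2+O(\sqrt T)$ to reach $x_1$. Hence the conditional law of $Y_\sigma^2-x_2$, given the first two phases, converges to $\mu$ in probability. So for large $T$ the event $\mathcal A\cap\{Y_\sigma\in B(x,r_0)\}$ has probability at least $p_0/2$. By the Markov inequality, its intersection with $\{\int_0^\sigma k\,dt\le12C_1/p_0\}$ has probability at least $p_0/4$.

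Stop the process at $\sigma$, or earlier if $Y^1+Y^2$ reaches $-2$ during the first phase. By \eqref{q}, the stopped process $\exp(-\int_0^tk\,ds)\,q(Y_t)$ is a nonnegative supermartingale. Therefore
\[
q(y^*)\ge\frac{p_0}{16}\,e^{-12C_1/p_0}=:c_0,
\]
and $c_0$ does not depend on $\delta$.
\end{proof}

\begin{rem}
By Theorem \ref{single}, each player in this example has nearly optimal stationary replies to any feedback $\delta(y)$ or $\eta(y)$ of the opponent. Hence the game in which both players are restricted to such feedbacks has no value at $y^*$.
\end{rem}

\section{Robust consumption - investment problem}

Consider the one-factor market of \cite[Section 5]{Z}, with interest rate $r(Y)$, excess return $b(Y)$ and volatility $\sigma(Y)$. An adversary adds a drift $\eta=(\eta_1,\eta_2)$ from a compact set $\Gamma\subset\R^2$ to the two independent Wiener processes. The factor and the wealth follow
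\begin{align*}
dY_t&=\bigl(i_0(Y_t)+\rho\eta_{1,t}+\bar\rho\eta_{2,t}\bigr)dt+\rho\,dW^1_t+\bar\rho\,dW^2_t,\\
dX_t&=X_t\bigl(r(Y_t)+\pi_tb(Y_t)+\pi_t\sigma(Y_t)\eta_{1,t}-c_t\bigr)dt+X_t\pi_t\sigma(Y_t)\,dW^1_t,
\end{align*}
where $\rho\in[-1,1]$ and $\bar\rho=\sqrt{1-\rho^2}$. The investor chooses $\delta=(\pi,c)\in[-R,R]\times[m_0,m]$, with $m_0>0$. Both players observe the factor, and their strategies are as in Section 2. For $\gamma<1$, $\gamma\ne0$, and $w_0\in\R$, the payoff is
\[
\mathcal K(x,y,\delta,\eta)=\E_{x,y}\int_0^\infty e^{-w_0t}\Bigl(\frac{(c_tX_t)^\gamma}{\gamma}+X_t^\gamma\,\ell(\eta_t)\Bigr)dt .
\]
Here $\ell\ge0$ is a continuous penalty for distorting the model. For $\gamma<0$ the two terms have opposite signs, so the running reward may change sign.

\begin{as}\label{as3}
The functions $r,b,\sigma,i_0$ are locally Lipschitz, and $y\,i_0(y)+|y\sigma(y)|\le C(1+y^2)$. For one initial state and every pair of strategies, $\E\int_0^\infty e^{-w_0t}(c_tX_t)^\gamma dt<\infty$.
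\end{as}

\begin{prop}
Under Assumption \ref{as3} the game has a finite value $x^\gamma v(y)$. The function $v\in C^2(\R)$ is the unique minimal solution of \eqref{isaacs} with
\begin{gather*}
i=i_0+\rho\eta_1+\bar\rho\eta_2+\gamma\rho\pi\sigma,\qquad f=\frac{c^\gamma}{\gamma}+\ell(\eta),\\
h=\gamma\Bigl(r+\pi b+\pi\sigma\eta_1-\frac{1-\gamma}2\pi^2\sigma^2-c\Bigr)-w_0 .
\end{gather*}
For every $\eps>0$ and every bounded set of initial factor values, both players have stationary feedbacks which are $\eps x^\gamma$-optimal on that set.
\end{prop}

\begin{proof}
We have $e^{-w_0t}X_t^\gamma=x^\gamma\La_tZ_t$, where $Z$ is the stochastic exponential of $\int\gamma\pi\sigma\,dW^1$. Write $W^1=\rho B+\bar\rho B^\perp$, where $B$ drives $Y$ and $B^\perp$ is independent of $Y$. Given $Y$, the factor of $Z$ driven by $B^\perp$ has mean one. The other factor adds $\gamma\rho\pi\sigma$ to the drift of $Y$, and it is a martingale because the new equation does not explode. Hence $\mathcal K=x^\gamma J$ with the stated coefficients.

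Since $c^\gamma$ is bounded away from zero, the same computation and Assumption \ref{as3} give $\E\int_0^\infty\La\,dt<\infty$ for one initial state and all strategies. As $f$ is bounded, Assumption \ref{as2} holds with $|f|$ in place of $f^-$. Theorems \ref{main} and \ref{line} apply.
\end{proof}

\end{document}
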